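\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title[Expressive Power of Finite Implicit Networks]{Expressive Power of Finite Implicit Networks: Algebraic Equilibria and Stability by Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An implicit model answers a query by running one block to a fixed point. Liu, Ding, Osher and Yin showed that ``regular'' blocks reach exactly the locally Lipschitz maps. Their block evaluates the target as a subroutine, which leaves open what a block with finitely many weights can reach.

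We determine this for finite networks with ReLU and multiplication gates. Their globally attracting equilibria are exactly the continuous semialgebraic maps. Contraction at each input gives exactly the calm ones, and regularity gives exactly the local max--min combinations of Nash functions. All three classes are attained by explicit architectures that are stable for every choice of weights. On compact domains, the third class also marks the boundary between geometric and power-law test-time scaling of nonexpansive networks.

Three case studies give the optimal $1/t$ rate for the Euclidean norm, place the recent Pierce--Birkhoff counterexample in this hierarchy, and construct a regular network of linear size for nondegenerate linear programs.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{implicit model} computes a map $\cF$ by repeating one operator,
\[
z_{t+1}=\cG(z_t,x),\qquad t=0,1,2,\dots,
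\]
and reading $\cF(x)$ off the limit $z_*(x)$ \cite{bai,elghaoui}. The weights stay fixed, and accuracy is bought with iterations. Liu, Ding, Osher and Yin \cite{liu} asked whether a simple operator can express a complex map in this way. They call $\cG$ \emph{regular} if it is Lipschitz in $x$ and contracts in $z$ with a modulus depending continuously on $x$, and they prove that regular equilibria are exactly the locally Lipschitz maps. Their motivating example is $y\mapsto y-\eta(xy-1)$, a few arithmetic operations whose fixed point is $1/x$.

The general theorem does not keep the economy of this example. Its operator is $(1-\varepsilon(x))y+\varepsilon(x)\cF(x)$, so a single step already evaluates the target. Two questions remain. \textbf{(Q1)} \emph{Which maps are the equilibria of stable networks with finitely many weights?} The second is raised in \cite[Appendix F]{liu}. \textbf{(Q2)} \emph{Can regularity be guaranteed by design without giving up any of these maps?}

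To our knowledge, neither question has been answered. Equilibria of semialgebraic layers are semialgebraic \cite{kratsios}. Conversely, semialgebraic maps can be encoded by nonconvex minimization \cite{henrion} or by a homotopy equation with a prescribed starting point \cite{mis}, but these encodings do not give a stable iteration. Fixed recurrent networks can approximate all continuous functions by decoding data stored in real weights \cite{zhang,abadie,liang}, again from a prescribed initial state. (Appendix~\ref{app:context} has further discussion.) We answer both questions for networks with ReLU and multiplication gates:
\begin{itemize}
\item \textbf{Expressive boundary at finite size.} We characterize the equilibria exactly under three notions of stability. In particular, \emph{every} continuous semialgebraic function on a bounded domain is the unique equilibrium of a finite nonexpansive network with one scalar state.
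\item \textbf{Stability without loss.} We give an architecture that is regular for all values of its weights and represents everything that any finite regular network represents.
\item \textbf{Test-time scaling.} We identify the targets for which a finite nonexpansive network can converge geometrically. For every other target a power law is unavoidable, and a power law is attained.
\end{itemize}

\section{Main Results}

Consider (Q1). If $\cF(x)$ solves a polynomial equation $P(x,y)=0$, the obvious imitation of the $1/x$ example is $\cG(y,x)=y-\eta P(x,y)$. This already fails for cubics.

\textbf{An illustrative example.} For $|x|<2$, let $\cF(x)$ be the largest root of $P=y^3-3y-x$. The obvious operator has three fixed points, and no step size removes the two wrong ones. The right root is distinguished by the signs $\partial_yP>0$ and $\partial_y^2P>0$. We will add a ReLU penalty for each violated sign, giving higher derivatives much larger weights. The resulting residual is monotone in $y$ everywhere and still vanishes at $\cF(x)$. Monotone residuals with a common zero can be added, and this will let us combine the different equations that a general target satisfies on different parts of its domain.

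A set is \emph{semialgebraic} if it is a Boolean combination of finitely many polynomial inequalities, and a map is semialgebraic if its graph is. Throughout, $\X\subset\R^d$ is a bounded semialgebraic set. It need not be open, closed or connected, and targets may be unbounded on it. Norms are Euclidean unless marked otherwise.

\begin{definition}[Finite implicit network]
A \emph{network} is a map computed from its inputs and real constants by finitely many gates $u+v$, $uv$ and $u_+=\max(u,0)$. Its \emph{size} is the number of gates. A network $\cG:\R^N\times\R^d\to\R^N$ is
\begin{itemize}
\item \emph{path independent} if, for each $x\in\X$, the iterates $\cG^t(\cdot,x)$ converge to a single point $z_*(x)$, uniformly on bounded sets;
\item \emph{contractive} if, for each $x\in\X$, the map $\cG(\cdot,x)$ is $\mu(x)$-Lipschitz on $\R^N$ with $\mu(x)<1$;
\item \emph{regular} if it is contractive with $\mu$ continuous on $\X$, and $\cG(z,\cdot)$ is $C(1+\|z\|)$-Lipschitz on $\X$ for some constant $C$.
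\end{itemize}
It \emph{represents} $\cF:\X\to\R^n$ if $\cF(x)$ consists of the first $n$ coordinates of $z_*(x)$. It is \emph{nonexpansive} if $\cG(\cdot,x)$ is $1$-Lipschitz for each $x\in\X$.
\end{definition}

Networks are exactly the maps computed by stacks of affine and gated ReLU (ReGLU) layers \cite{shazeer}. Each of the three listed conditions implies the preceding one. The term path independence is from \cite{anil}, and regularity is \cite[Definition 2.3]{liu}.

\begin{definition}[Target classes]
A map $\cF$ is \emph{calm} if each $x_0\in\X$ has a constant $C$ with $\|\cF(x)-\cF(x_0)\|\le C\|x-x_0\|$ for all $x\in\X$ near $x_0$. A \emph{Nash function} is an analytic semialgebraic function on an open set. The map $\cF$ is \emph{locally max--min Nash} if $\X$ is covered by finitely many open semialgebraic sets $U$ such that, on $\X\cap U$, each coordinate of $\cF$ equals $\max_i\min_j g_{ij}$ for finitely many Nash functions $g_{ij}$ on $U$.
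\end{definition}

\textbf{The architectures.} Write $[u]=\max(-1,\min(1,u))$. A \emph{unit} is specified by a degree $D\ge1$, an odd integer $m\ge1$, and signs $\sigma_1,\dots,\sigma_D\in\{\pm1\}$. Its coefficients satisfy
\begin{equation}\label{eq:ranges}
|c_0|,\dots,|c_D|\le\tfrac13,\qquad 0\le\delta\le(\sigma_Dc_D)_+,\qquad 0\le a\le1,\qquad q\ge0 .
\end{equation}
Put $p(u)=\sum_{j=0}^Dc_ju^j/j!$, $\varepsilon=\delta/4$, and $\varphi(v)=\frac1m\big((av^m-q)_+-(-av^m-q)_+\big)$. The unit computes
\begin{equation}\label{eq:unit}
\Psi(u)=\varepsilon^D\varphi\big(\sigma_1p(u)\big)-\sum_{k=1}^{D-1}\sigma_k\sigma_{k+1}\,\varepsilon^{D-k}\big(\delta-\sigma_kp^{(k)}(u)\big)_+ .
\end{equation}
The coefficients are the outputs of \emph{arbitrary} networks in $x$, clipped to the ranges \eqref{eq:ranges}.

A \emph{one-stage model} has $J$ units and a scale $s(x)$, which is a network clipped to $[0,1]$. Its update is
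\begin{equation}\label{eq:one}
y\mapsto y-s\,h(sy),\qquad h(u)=u-[u]+\frac1J\sum_{l=1}^J\Psi_l([u]).
\end{equation}

A \emph{floor} is a network $\omega$ with $0<\omega\le\frac12$ on $\X$, fixed as part of the architecture. A \emph{two-stage model} has a floor, $J$ units with $m=a=1$ and $q=0$, and two arbitrary scalar networks $A,B$ with inputs $([u_1],\dots,[u_J],x)$. It updates the state $(y,u_1,\dots,u_J)$ simultaneously by
\begin{equation}\label{eq:two}
\begin{aligned}
u_l&\mapsto[u_l]-\Psi_l([u_l])-\big(\omega-\varepsilon_l^{D_l+1}\big)_+[u_l],\\
y&\mapsto y-\gamma\big(\omega y-[\omega y]+\max(B,\omega)[\omega y]-\omega A\big),\qquad \gamma=\frac{\omega^3}{2L^2}.
\end{aligned}
\end{equation}
Here the constant $L\ge1$ bounds $|B|$ and the sum of the Lipschitz constants of $A$ and $B$ in $u$, on $[-1,1]^J\times\X$. One pass through the gates, using the sum and product rules, computes such an $L$ from the weights. For $n$ outputs, we run $n$ models in parallel and list their $y$-coordinates first.

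\begin{theorem}[Stability by construction]\label{thm:stable}
For every choice of weights, a one-stage model is nonexpansive, all its orbits converge, and it is $C(1+\|y\|)$-Lipschitz in $x$. For every floor and every choice of weights, a two-stage model is regular.
\end{theorem}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $\cF:\X\to\R^n$ be semialgebraic.
\begin{enumerate}
\item[(i)] If $\cF$ is continuous, a path-independent one-stage model represents it. If the graph of each coordinate is described by at most $\ell$ polynomials of degree at most $\Delta$, size $n(2\ell\Delta)^{\mathrm{poly}(d)}$ suffices.
\item[(ii)] If $\cF$ is calm, a contractive one-stage model represents it.
\item[(iii)] If $\cF$ is locally max--min Nash, there are weights and a floor $\omega_\cF$ such that the two-stage model represents $\cF$ for every floor $\omega\le\omega_\cF$.
\end{enumerate}
\end{theorem}

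\begin{theorem}[Necessity]\label{thm:nec}
Let a path-independent network $\cG$, of any size and state dimension, represent $\cF$. Then $\cF$ is continuous and semialgebraic. If $\cG$ is contractive, $\cF$ is calm. If $\cG$ is regular, $\cF$ is locally max--min Nash.
\end{theorem}

The proofs are in Appendix~\ref{app:main}. Together they answer (Q1). In the following table, each example lies outside the class in the row above it; the norm is treated in Section~\ref{sec:cases}.

\begin{center}
\begin{tabular}{lll}
\hline
Finite network & Represents exactly the maps that are & Example\\
\hline
feedforward \cite{hi} & max--mins of polynomials & $|x|$\\
regular & locally max--min Nash & $1/x$ on $(0,1]$\\
contractive & calm and semialgebraic & $\|x\|$ on the unit disc\\
path independent & continuous and semialgebraic & $\sqrt x$ on $[0,1]$\\
\hline
\end{tabular}
\end{center}

The regular class also determines the cost in iterations. For a path-independent network, let
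\[
E_t=\sup\big\{\|\cG^t(z,x)-z_*(x)\|:\ x\in\X,\ \|z-z_*(x)\|\le1\big\}.
\]
This measures the whole state, including any latent coordinates.

\begin{theorem}[Test-time scaling]\label{thm:rate}
Let $\X$ be compact and let $\cF$ be continuous and semialgebraic. If $\cF$ is locally max--min Nash, a regular network represents it with $E_t\le\rho^t$ for some $\rho<1$. Otherwise, every nonexpansive path-independent network representing $\cF$ has $E_t\ge ct^{-\alpha}$ for some $c,\alpha>0$, and the model of Theorem~\ref{thm:suff}(i) has $E_t=\Theta(t^{-\alpha})$ for some rational $\alpha>0$.
\end{theorem}

\textbf{What does the theory imply?} The mechanism behind the $1/x$ example reaches every continuous map that polynomial equations and inequalities can specify. In particular, every locally Lipschitz semialgebraic map has a finite operator that contracts at each input and satisfies the Lipschitz condition of \cite{liu}. Continuity of the modulus $\mu$, which costs nothing in the nonparametric setting, is a real restriction at finite size. Multiplication is also essential: with only affine and ReLU gates, the graph of the equilibrium is a Boolean combination of linear inequalities over $\X$, which excludes even $1/x$.

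\textbf{Insights for practitioners.} Theorems~\ref{thm:stable}--\ref{thm:nec} answer (Q2). The weights of \eqref{eq:two} can be changed freely without losing regularity, and no finite regular network represents anything that this family misses. The floor involves little choice. Constant floors suffice for compact $\X$, and if $\X=\{w>0\}$ for a network $w$, the {\L}ojasiewicz inequality shows that floors $cw^k$ suffice. These are statements about exact arithmetic. The contraction margins of the general construction can be very small, and we make no claim about training.

\section{Case Studies}\label{sec:cases}

The first two cases locate specific targets in the hierarchy. The third shows that a structured high-dimensional target can need far fewer gates than the general bound. Proofs are in Appendix~\ref{app:cases}.

\subsection{Case Study 1: The Euclidean Norm}
The norm is convex and $1$-Lipschitz, so a nonparametric operator reaches it in one step. Finite networks behave differently.

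\begin{theorem}\label{thm:norm}
Let $\cF(x)=\|x\|$ on the closed unit ball of $\R^d$, $d\ge2$. Every nonexpansive path-independent network representing $\cF$ has $E_t\ge c/t$ for some $c>0$, so none is regular. One such network has $E_t=O(1/t)$.
\end{theorem}

\subsection{Case Study 2: Piecewise Polynomials}
The Pierce--Birkhoff conjecture asserted, in our terms, that every continuous piecewise polynomial on a finite semialgebraic partition of $\R^d$ is a feedforward network. Lai, Lim and Ren \cite{llr} disproved it with a piecewise quadratic $f$ on $\R^{30}$. One feedback variable repairs the statement on bounded domains, provided the modulus may be discontinuous.

\begin{corollary}\label{cor:pb}
Every continuous piecewise polynomial on $\X$ is represented by a contractive network with one scalar state. No regular network represents the function $f$ of \cite{llr} on the unit ball.
\end{corollary}

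\subsection{Case Study 3: Linear Programming}
Let $x=(A,b,c)$ describe the program $\min\{c^\top y:Ay=b,\ y\ge0\}$, where $A\in\R^{m\times n}$. Write $\lambda$ for the dual variable and $s=c-A^\top\lambda$ for the slack. Call $x$ \emph{nondegenerate} if it has an optimal basis with $y_i>0$ on the basis and $s_i>0$ off it. These are the instances for which \cite[Appendix E]{liu} obtains an abstract regular operator. Let $\X_R$ consist of the nondegenerate $x$ for which both $x$ and the optimal triple $(y,\lambda,s)$ have norm at most $R$.

\begin{theorem}\label{thm:lp}
For every $R$, a regular network of size $O(mn)$ represents the solution map on $\X_R$. The size does not depend on $R$.
\end{theorem}

The network uses no estimate of the distance to degeneracy, although $\X_R$ may contain instances arbitrarily close to a jump of the solution.

\section{Conclusions}

Stable finite networks represent three nested classes of semialgebraic maps, one for each notion of stability. Each class is exhausted by an architecture whose stability does not depend on its weights. The smallest class consists of the targets for which, on compact domains, nonexpansive iteration can give geometric returns. We do not treat transcendental gates such as softmax, or the optimal power-law exponent of a general target.

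\appendix

\section{Proofs of main results}\label{app:main}

For sufficiency, we build units that all vanish at the target, with at least one strictly increasing at each input. For necessity, we show that a regular equilibrium is selected from finitely many Nash branches, and that the residual of the network measures the error of each branch. This gives a formula for the equilibrium as a minimum.

A network is Lipschitz on bounded sets and agrees at each point with one of finitely many polynomial maps, its \emph{pieces}. We also use the following standard facts \cite[Chapter 2]{bcr}.
\begin{itemize}
\item Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic.
\item A semialgebraic set is a finite union of \emph{basic} sets $\{p=0,\ p_1>0,\dots,p_l>0\}$ with polynomial $p,p_i$. We write such a set as $\{p=0,\ b>0\}$, where $b=\min(1,p_1,\dots,p_l)_+$.
\item ({\L}ojasiewicz inequality.) If $f_1,f_2$ are continuous semialgebraic functions on a compact set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^m\le C|f_2|$ for some $C>0$ and some integer $m$, which may be taken odd.
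\end{itemize}

\subsection{Proof of stability}

\begin{lemma}[Monotone unit]\label{lem:unit}
Under \eqref{eq:ranges}, the function \eqref{eq:unit} has the following properties on $[-1,1]$.
\begin{enumerate}
\item[(a)] $0\le\Psi'\le\frac16$ almost everywhere.
\item[(b)] If $q=0$ and $a,\delta>0$, then $\Psi$ is strictly increasing. If $q=0$ and $m=1$, then $\Psi'\ge a\varepsilon^{D+1}$ almost everywhere.
\item[(c)] $\Psi(v)=0$ if $\delta=0$, or if $a|p(v)|^m\le q$ and $\sigma_kp^{(k)}(v)\ge\delta$ for $1\le k\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (c) is immediate, and $\Psi\equiv0$ if $\delta=0$. Let $\delta>0$, so that $p$ has degree $D$ and $\sigma_Dp^{(D)}\ge\delta$. On $[-1,1]$ we have $|p^{(k)}|\le e/3<1$ for all $k\ge0$, and $0\le\varphi'\le1$. Also $\varepsilon\le\frac1{12}$.

Number the terms of \eqref{eq:unit} by $k=0,\dots,D-1$, and discard the finitely many $u$ at which a ReLU switches. The derivative of term $k$ has absolute value at most $\varepsilon^{D-k}$, so $|\Psi'|\le2\varepsilon\le\frac16$. Call $k\ge1$ \emph{active} at $u$ if $\sigma_kp^{(k)}(u)<\delta$. For $k\ge1$, term $k$ has derivative $\varepsilon^{D-k}\sigma_{k+1}p^{(k+1)}(u)$ if it is active, and $0$ otherwise.

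Suppose some index is active, and let $k$ be the largest. Then $\sigma_{k+1}p^{(k+1)}(u)\ge\delta=4\varepsilon$, so
\[
\Psi'(u)\ge4\varepsilon^{D-k+1}-\sum_{j<k}\varepsilon^{D-j}\ge2\varepsilon^{D-k+1}\ge\varepsilon^{D+1}.
\]
If no index is active, then $\sigma_1p'(u)\ge4\varepsilon$, so $\Psi'(u)\ge4\varepsilon^{D+1}\varphi'(\sigma_1p(u))\ge0$. For $q=0$ the last factor is $a\,p(u)^{m-1}$. As $p$ has finitely many zeros, (a) and (b) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
It suffices to treat one output. In \eqref{eq:one}, $h$ has slopes in $[0,1]$ and tends to $\pm\infty$ at $\pm\infty$. The update therefore has slopes in $[0,1]$ and has a fixed point; for $s=0$ it is the identity. Its orbits are monotone and bounded, so they converge.

In \eqref{eq:two}, Lemma~\ref{lem:unit} shows that each $u_l$-update has slopes in $[0,1-\omega]$. The expression multiplied by $\gamma$ has slopes in $[\omega^2,L]$ as a function of $y$, and is $L$-Lipschitz in $u$. Put $\nu=\gamma\omega^2$, and note that $\gamma L\le1$ and $0<\nu\le\omega/2$. If two states differ by $(e_y,e_u)$, their images differ by $(e_y',e_u')$ with
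\[
\|e_u'\|^2\le(1-\omega)\|e_u\|^2,\qquad |e_y'|\le(1-\nu)|e_y|+\gamma L\|e_u\|.
\]
By convexity of the square,
\[
|e_y'|^2\le(1-\nu)|e_y|^2+\frac{\gamma^2L^2}{\nu}\|e_u\|^2=(1-\nu)|e_y|^2+\frac\omega2\|e_u\|^2 .
\]
Adding gives the continuous modulus $\mu=\sqrt{1-\nu}<1$.

Finally, in both models the state enters either linearly or through clipped quantities. The functions $[s(x)y]$ and $[\omega(x)y]$ are $C|y|$-Lipschitz in $x$, and networks are Lipschitz on bounded sets. This gives the bound in $x$.
\end{proof}

\subsection{Proof of sufficiency}

The first lemma provides small positive weights as finite networks.

\begin{lemma}[Weights]\label{lem:weight}
Let $g:\X\to[0,1]$ and $S\subset\X$ be semialgebraic. Suppose each point of $S$ has a neighborhood in $\X$ on which $g$ has a positive lower bound. Then some network $w$ satisfies $0\le w\le g$ on $\X$ and $w>0$ on $S$.
\end{lemma}

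\begin{proof}
By taking a maximum of networks, we may assume that $S=\{p=0,\ b>0\}$ is basic. Let $K$ be the closure of the graph of $g$. If $(x,\tau)\in K$ and $\tau+|p(x)|=0$, then $b(x)=0$, since otherwise $x\in S$ and $\tau>0$. Hence $b^m\le C(\tau+|p|)$ on $K$. Take $w=(b^m/C-|p|)_+$.
\end{proof}

An equation may hold only on a thin set, while any continuous weight that is positive there is also positive nearby. The threshold $q$ absorbs the error at those nearby points.

\begin{lemma}[Thresholds]\label{lem:dead}
Let $r:\X\to[-1,1]$ be continuous and semialgebraic, and let it vanish on a semialgebraic set $Z\subset\X$. Then $Z$ is a finite union of semialgebraic sets $S$, each with networks $a,q$ and an odd $m$ such that
\[
0\le a\le1\ \text{ and }\ a|r|^m\le q\ \text{ on }\X,\qquad a>0\ \text{ and }\ q=0\ \text{ on }S.
\]
If $r$ is calm, one can take $m=1$.
\end{lemma}

\begin{proof}
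Split $Z$ into basic sets $S=\{p=0,\ b>0\}$, and let $K$ be the closure of the graph of $|r|$. If $(x,\tau)\in K$ and $x\in S$, then $\tau=0$ by continuity. So $b\tau$ vanishes on $K$ wherever $p$ does, and $(b\tau)^m\le C|p|$ on $K$. Take $a=b^m$ and $q=C|p|$.

Now let $r$ be calm. We use induction on $k=\dim Z$, the empty set being trivial. For $x_0\in Z$, let $C(x_0)$ be the least $C\ge0$ with $|r(x)|\le C\|x-x_0\|$ on $\X$. This semialgebraic function is finite because $r$ is calm and bounded. Let $V$ be the Zariski closure of $Z$, which has dimension $k$. Let $q_1,\dots,q_l$ generate its ideal, and put $q=\sum_i|q_i|$.

Remove from $Z$ the closure of $V\setminus Z$, the points where $V$ is not nonsingular in dimension $k$, and the discontinuities of $C(\cdot)$. Each removal discards a semialgebraic set of dimension less than $k$ \cite[\S\S2.8, 3.3]{bcr}, to which the induction hypothesis applies. Let $S$ be what remains.

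Near $x_0\in S$, the sets $Z$ and $V$ coincide and $C(\cdot)$ is bounded. Moreover, $V$ is cut out there by $d-k$ of the $q_i$ with independent gradients. For $x\in\X$ near $x_0$, comparison with a nearest point of $V$ therefore gives
\[
|r(x)|\le C_1\operatorname{dist}(x,V)\le C_2\,q(x).
\]
Apply Lemma~\ref{lem:weight} to $g=\min(1,q/|r|)$, with $g=1$ where $r=0$, to obtain $a$.
\end{proof}

For a polynomial $P(x,u)$ of degree $D\ge1$ in $u$ and signs $\sigma$, call $v$ a \emph{$(P,\sigma)$-root at $x$} if
\[
P(x,v)=0\qquad\text{and}\qquad\sigma_k\partial_u^kP(x,v)>0\quad(1\le k\le D).
\]
We always scale $P$ by a positive constant so that $c_j(x)=\partial_u^jP(x,0)$ lies in $[-\frac13,\frac13]$ on $\X$. With these coefficients, a unit has $p=P(x,\cdot)$.

\begin{proof}[Proof of Theorem~\ref{thm:suff}(i) and (ii)]
We may assume $n=1$.

\textbf{Step 1: Scaling.} Lemma~\ref{lem:weight}, with $g=1/(1+|\cF|)$ and $S=\X$, gives a network $s$ with $0<s\le1$ on $\X$ such that $f=s\cF$ takes values in $[-1,1]$. The function $f$ is continuous and semialgebraic, and it is calm if $\cF$ is.

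\textbf{Step 2: Finitely many root types.} Take a finite family of polynomials in $(x,u)$ whose signs describe the graph of $f$. Close it under $\partial_u$ and under deletion of the leading term in $u$. The family stays finite.

Fix $x\in\X$. Some member vanishes at $u=f(x)$ without vanishing identically in $u$, since otherwise the graph would contain a vertical interval. Choose such a member $P$ of least degree $D$ in $u$. By minimality, its leading coefficient is nonzero at $x$. By minimality again, none of its derivatives of orders $1,\dots,D$ vanishes at $f(x)$. Thus $\X$ is covered by the finitely many semialgebraic sets
\[
Z_{P,\sigma}=\{x\in\X:\ f(x)\text{ is a $(P,\sigma)$-root at }x\}.
\]

\textbf{Step 3: The units.} Fix $(P,\sigma)$. The function $g(x)=\min_{1\le k\le D}\big(\sigma_k\partial_u^kP(x,f(x))\big)_+$ is continuous, positive on $Z_{P,\sigma}$, and at most $(\sigma_Dc_D)_+$. Lemma~\ref{lem:weight} gives a network $\delta$ with $0\le\delta\le g$ on $\X$ and $\delta>0$ on $Z_{P,\sigma}$.

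Apply Lemma~\ref{lem:dead} to $r(x)=P(x,f(x))$ and $Z=Z_{P,\sigma}$. Each resulting set $S$ provides $a,q,m$, and hence a unit $\Psi_S$. By Lemma~\ref{lem:unit}(c), $\Psi_S(f(x))=0$ for \emph{every} $x\in\X$. By Lemma~\ref{lem:unit}(b), $\Psi_S$ is strictly increasing when $x\in S$.

\textbf{Step 4: Assembly.} Use all these units in \eqref{eq:one}. The sets $S$ cover $\X$, and all units are nondecreasing. So for each $x\in\X$, the function $h$ is strictly increasing and vanishes at $f(x)$. The only fixed point is $y=\cF(x)$. Every orbit converges to it by Theorem~\ref{thm:stable}. The convergence is uniform on bounded intervals because the update preserves order.

If $\cF$ is calm, so is each $r$, and we may take $m=1$ throughout. For $x\in S$, the update then has slopes in $[0,\,1-s^2a\varepsilon^{D+1}/J]$, with the coefficients of $\Psi_S$. This proves (ii).

\textbf{Step 5: Size in case (i).} Call a number \emph{moderate} if it is at most $(2\ell\Delta)^{\mathrm{poly}(d)}$. Call a set or function moderate if it is described by the signs of moderately many polynomials of moderate degree. In $O(d)$ variables, elimination of a bounded number of quantifier blocks preserves this property \cite[Theorem 14.16]{bpr}. A moderate family also realizes only moderately many sign conditions \cite[Chapter 7]{bpr}. This bounds the number of basic sets in each decomposition and the number of nonempty $Z_{P,\sigma}$.

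For moderate data $f_1\not\equiv0$ and $f_2$, the {\L}ojasiewicz exponent is moderate. Indeed, $\rho\mapsto\min\{|f_2|:|f_1|\ge\rho\}$ is a positive moderate function for small $\rho>0$. It satisfies a nonzero polynomial equation of moderate degree, so the Newton polygon bounds its order of vanishing at $0$.

Consequently, for moderate data, Lemma~\ref{lem:weight} and the first part of Lemma~\ref{lem:dead} return max--mins of moderately many polynomials of moderate degree. These have moderate size and moderate graphs. The construction uses these lemmas in two successive rounds, first for $s$ and then for the units, so the total size is moderate.
\end{proof}

For (iii) we must work with $q=0$, which needs equations that hold on open sets.

\begin{lemma}[Charts]\label{lem:chart}
Let $g$ be a Nash function on a bounded open semialgebraic set $U$. Then $U$ has a finite open semialgebraic cover on each member of which $g(x)=R(x,v(x))/Q(x,v(x))$. Here $R,Q$ are polynomials with $Q(x,v(x))>0$, and $v$ is a continuous semialgebraic function with values in $[-1,1]$. Moreover, $v(x)$ is a $(P,\sigma)$-root at $x$, with $(P,\sigma)$ fixed on that member.
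\end{lemma}

\begin{proof}
Assume $U$ is connected. The Artin--Mazur theorem \cite[Theorem 8.4.4]{bcr} gives a nonsingular algebraic set $M\subset\R^{d+e}$ of dimension $d$ and a Nash diffeomorphism $\iota$ from $U$ onto an open subset of $M$. The map $\iota$ is a section of the projection to $\R^d$, and $g$ is a polynomial in $\iota$. By the Jacobian criterion, the coordinate ring of $M$ is \'etale over $\R[x]$ at every point of $\iota(U)$.

An algebra that is \'etale at a prime is standard \'etale on a principal open neighborhood of that prime \cite{stacks}. That is, it becomes $\R[x][u]/(P_0)$ with one element inverted, where $P_0$ is monic in $u$ and $\partial_uP_0$ is invertible. The coordinate ring is Noetherian, so finitely many such neighborhoods cover $\iota(U)$. On the preimage of each, $g$ is a rational function of $(x,u(x))$ with nonvanishing denominator, where $u(x)$ is a Nash function and a simple root of $P_0(x,\cdot)$. It is bounded because $P_0$ is monic.

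It remains to make the higher derivatives nonzero. Let $D=\deg_uP_0$. For a constant $\lambda>1+\sup|u|$, set
\[
v(x)=\frac1{u(x)-\lambda},\qquad P(x,v)=v^DP_0(x,\lambda+1/v).
\]
Fix $x$, put $v_0=v(x)$, and write $P_0(x,u(x)+\xi)=\sum_{j=1}^Db_j\xi^j$, where $b_1\ne0$. Then
\[
P\big(x,v_0(1+\tau)\big)=\sum_{j=1}^Db_jv_0^{D-j}(-\tau)^j(1+\tau)^{D-j}.
\]
For $1\le k\le D$, the coefficient of $\tau^k$ is a polynomial in $v_0$ of degree $D-1$, with leading coefficient $-b_1\binom{D-1}{k-1}\ne0$. So at most $D(D-1)$ values of $\lambda$ make some $\partial_v^kP(x,v_0)$ vanish. Fix $D^2$ values of $\lambda$. The open sets on which a given value produces given nonzero signs $\sigma$ form the required cover. Finally, substitute $u=\lambda+1/v$ in the expression for $g$, clear powers of $v$, and multiply numerator and denominator by the denominator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}(iii)]
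Assume $n=1$; for several outputs, take the minimum of the floors.

\textbf{Step 1: Local formulas.} The open sets in the definition may be taken bounded. Apply Lemma~\ref{lem:chart} to each Nash function involved, intersect the covers, and pull a common positive denominator out of each max--min. We obtain open semialgebraic sets $V_1,\dots,V_I$ covering $\X$ such that, on $\X\cap V_i$,
\[
\cF(x)=\frac{A_i(v_i(x),x)}{B_i(v_i(x),x)},\qquad B_i(v_i(x),x)>0 .
\]
Here $A_i,B_i$ are networks and $v_i=(v_{i1},v_{i2},\dots)$ is a finite list of roots as in the lemma.

Lemma~\ref{lem:weight}, applied to the indicator of $\X\cap V_i$, gives networks $w_i\ge0$ that are positive on $\X\cap V_i$ and zero elsewhere in $\X$. Put
\[
W=\max_iw_i,\qquad \pi_i=(2w_i-W)_+,\qquad X_i=\{x\in\X:2w_i\ge W\}.
\]
Each $X_i$ is closed in $\X$ and contained in $V_i$. On $\X$, the function $\pi_i$ vanishes off $X_i$, and $\sum_i\pi_i>0$.

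\textbf{Step 2: The weights.} Give each root $v_{ij}$ a state $u_{ij}$ and a unit with its $(P,\sigma)$. Choose $\delta_{ij}$ by Lemma~\ref{lem:weight}, with $g=\min_k\sigma_k\partial_u^kP(x,v_{ij}(x))$ on $S=\X\cap V_i$ and $g=0$ elsewhere. Then $\varepsilon_{ij}>0$ and $\Psi_{ij}(v_{ij}(x))=0$ on $\X\cap V_i$. Set
\[
A=\sum_i\pi_iA_i([u_i],x),\qquad B=\sum_i\pi_iB_i([u_i],x),\qquad B_*(x)=\sum_{i:\,x\in X_i}\pi_i(x)B_i(v_i(x),x).
\]
The function $B_*$ is positive and continuous on $\X$.

\textbf{Step 3: The floor.} Let $g(x)$ be the minimum of $\frac12$, $B_*(x)$, $1/(1+|\cF(x)|)$, and all $\varepsilon_{ij}(x)^{D_{ij}+1}$ with $x\in X_i$. Since the $X_i$ are closed in $\X$, the semialgebraic function $g$ has a positive lower bound near each point. Lemma~\ref{lem:weight} gives a floor $\omega_\cF\le g$.

Let $\omega\le\omega_\cF$. The model is regular, so it has a unique fixed point. For $x\in X_i$, the last term of the $u_{ij}$-update vanishes, so the fixed point has $u_{ij}=v_{ij}(x)$. Hence $B=B_*\ge\omega$ and $A=\cF B_*$ there. Since $|\omega\cF|\le1$, the value $y=\cF(x)$ is fixed by the second line of \eqref{eq:two}.
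\end{proof}

\subsection{Proof of necessity}

Write $\Phi(z,x)=z-\cG(z,x)$. The main step is the following statement.

\begin{theorem}\label{thm:lattice}
Let $\cG$ be a nonexpansive network whose fixed point $z_*(x)$ is unique and continuous on $\X$. Suppose a network $w$, positive on $\X$, satisfies
\begin{equation}\label{eq:eb}
\|\Phi(z,x)\|\ge w(x)\|z-z_*(x)\|\qquad\text{for }x\in\X,\ \|z-z_*(x)\|\le1 .
\end{equation}
Then $z_*$ is locally max--min Nash.
\end{theorem}

\begin{proof}
The graph of $z_*$ is $\{(x,z):x\in\X,\ \Phi(z,x)=0\}$, so it is semialgebraic. Let $\Phi_i$ be the polynomial pieces of $\Phi$, and put
\[
X_i=\big\{x\in\X:\ \Phi_i(z_*(x),x)=0,\ |\det D_z\Phi_i(z_*(x),x)|\ge w(x)^N\big\}.
\]
These sets are semialgebraic and closed in $\X$.

\textbf{Step 1: The $X_i$ cover $\X$.} Fix $x$ and $0<r\le1$. The homotopy $z-z_*-\tau(\cG(z,x)-z_*)$, $0\le\tau\le1$, has no zero on the sphere $\|z-z_*\|=r$. This follows from nonexpansiveness for $\tau<1$ and from \eqref{eq:eb} for $\tau=1$. So $\Phi(\cdot,x)$ has degree one on the ball $\B(z_*,r)$, and by \eqref{eq:eb} its image contains $\B(0,w(x)r)$.

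By the area formula, $|\det D_z\Phi|\ge w(x)^N$ on a subset of $\B(z_*,r)$ of positive measure. Almost every $z$ has a neighborhood on which $\Phi(\cdot,x)$ equals a single piece, because semialgebraic sets have null boundaries. Hence some $z_r\in\B(z_*,r)$ and some $i$ satisfy $\Phi_i(z_r,x)=\Phi(z_r,x)$ and $|\det D_z\Phi_i(z_r,x)|\ge w(x)^N$. Letting $r\to0$ along a sequence with constant $i$ gives $x\in X_i$.

\textbf{Step 2: Nash branches.} Let $M_i=\{(z,x):\Phi_i=0,\ \det D_z\Phi_i\ne0\}$. For $x\in X_i$ and $\rho,\tau>0$, call $(x,\rho,\tau)$ \emph{good} if the following holds. For each $x'$ in the open ball $\B(x,\rho)$, exactly one $z$ in the open ball $\B(z_*(x),\tau)$ has $(z,x')\in M_i$, and this $z$ equals $z_*(x')$ whenever $x'\in X_i$.

By the implicit function theorem and the continuity of $z_*$, every $x\in X_i$ belongs to a good triple, and each good triple defines an analytic map $x'\mapsto z$. Suppose the balls $\B(x,\rho/2)$ and $\B(\tilde x,\tilde\rho/2)$ of two good triples meet, with $\tilde\rho\le\rho$. Then $\tilde x\in\B(x,\rho)$, and both maps send $\tilde x$ to $z_*(\tilde x)$. They agree near $\tilde x$ by local uniqueness, hence on the convex intersection of their domains.

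These maps therefore glue to an analytic map $g_i$ on the union $U_i\supset X_i$ of the half-radius balls. Its graph is first-order definable, so $g_i$ is Nash, and $g_i=z_*$ on $X_i$. Remove from $U_i$ the closure of $\{x\in\X\cap U_i:\|g_i-z_*\|\ge1\}$. By continuity, this removes no point of $X_i$.

\textbf{Step 3: A formula for $z_*$.} For a nonempty index set $I$ and a polynomial piece $p$ of $w$, let
\[
V=\Big(\{0<p<2w\}\cap\bigcap_{i\in I}U_i\Big)\setminus\bigcup_{i\notin I}\overline{X_i}.
\]
These finitely many open semialgebraic sets cover $\X$: for a given $x$, take $I=\{i:x\in X_i\}$ and a piece with $p(x)=w(x)$. On $\X\cap V$, every coordinate $k$ satisfies
\begin{equation}\label{eq:min}
z_{*,k}(x)=\min_{i\in I}\Big(g_{i,k}(x)+\frac2{p(x)}\big\|\Phi(g_i(x),x)\big\|_1\Big).
\end{equation}
Indeed, each term is at least $z_{*,k}(x)$ by \eqref{eq:eb}. Also $x\in X_i$ for some $i\in I$, and that term gives equality.

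It remains to see that the right side of \eqref{eq:min} is a max--min of Nash functions on $V$; compare \cite{hi}. Such max--mins are closed under sums, negation, max and min by the distributive laws. They are closed under products as well. To see this, add $1+\sum g_{ij}^2$ to write each as a difference of two max--mins of positive Nash functions. For those, multiplication distributes over max and min.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The limit $z_*(x)$ is the only zero of $\Phi(\cdot,x)$, so $z_*$ is semialgebraic. Fix $x_0\in\X$ and $r>0$, and let $K$ be the closed ball of radius $r$ about $z_*(x_0)$. Some iterate $\cG^t(\cdot,x_0)$ maps $K$ into the concentric ball of radius $r/2$. For $x\in\X$ near $x_0$, the map $\cG^t(\cdot,x)$ then sends $K$ into itself, so $z_*(x)\in K$. Thus $z_*$ is continuous.

If $\cG$ is contractive, then for $x$ near $x_0$,
\[
(1-\mu(x_0))\|z_*(x)-z_*(x_0)\|\le\|\cG(z_*(x),x)-\cG(z_*(x),x_0)\|\le C\|x-x_0\|,
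\]
because $z_*$ is locally bounded. So $z_*$ is calm.

If $\cG$ is regular, let $\mu_0(x)\le\mu(x)$ be the least Lipschitz constant of $\cG(\cdot,x)$. The function $1-\mu_0$ is semialgebraic and has a positive lower bound near each point. Lemma~\ref{lem:weight} gives a network $w$ with $0<w\le1-\mu_0$ on $\X$. Then \eqref{eq:eb} holds, and Theorem~\ref{thm:lattice} applies.
\end{proof}

\subsection{Proof of test-time scaling}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The first claim follows from Theorem~\ref{thm:suff}(iii), with $\rho=\max_\X\mu$.

Let $\cG$ be any nonexpansive path-independent network representing $\cF$, and set
\[
\psi(r)=\min\{\|\Phi(z,x)\|:\ x\in\X,\ \|z-z_*(x)\|=r\},\qquad0<r\le1 .
\]
This function is semialgebraic and at most $2r$. By compactness, it has a positive lower bound on each interval $[r_0,1]$. Its Puiseux expansion at $0$ gives a rational $\beta\ge0$ and a constant $C\ge1$ with
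\begin{equation}\label{eq:beta}
C^{-1}r^{1+\beta}\le\psi(r)\le Cr^{1+\beta},\qquad0<r\le1 .
\end{equation}
If $\beta=0$, Theorem~\ref{thm:lattice} shows that $\cF$ is locally max--min Nash. So assume $\beta>0$.

The steps of a nonexpansive iteration do not grow. Starting at a minimizer for $\psi(r)$ therefore gives $E_t\ge r-t\psi(r)$. The choice $r=(2Ct)^{-1/\beta}$ yields
\begin{equation}\label{eq:lower}
E_t\ge\tfrac12(2Ct)^{-1/\beta}.
\end{equation}

In a one-stage model, each coordinate moves toward its equilibrium without crossing it. Hence $e_t=\|z_t-z_*\|_1$ satisfies
\[
e_{t+1}=e_t-\|\Phi(z_t,x)\|_1\le e_t-c\,e_t^{1+\beta}
\]
for some $c>0$. While the errors are nonzero, this gives $e_{t+1}^{-\beta}\ge e_t^{-\beta}+c\beta$. So $E_t\le(c\beta t)^{-1/\beta}$, and we take $\alpha=1/\beta$.
\end{proof}

\section{Proofs for the case studies}\label{app:cases}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
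By \eqref{eq:lower}, the lower bound follows if $\beta\ge1$ in \eqref{eq:beta}. Suppose $\beta<1$, and put $z_0=z_*(0)$. Induction over the gates gives
\[
\Phi(z_0+v,x)=\Lambda(v,x)+O(\|v\|^2+\|x\|^2),
\]
where $\Lambda$ is continuous, piecewise linear and positively homogeneous.

If $\Lambda(v,x)=0$, then \eqref{eq:beta} gives $\|z_0+\tau v-z_*(\tau x)\|=O(\tau^{2/(1+\beta)})=o(\tau)$ as $\tau\downarrow0$. Therefore $v_1=\|x\|$, and $v=0$ if $x=0$. The latter fact implies $\|\Lambda(v,0)\|\ge c\|v\|$ for all $v$. Substituting $v=z_*(x)-z_0$ in the expansion now gives $\|z_*(x)-z_0\|=O(\|x\|)$. So for every $x$, the quotients $(z_*(\tau x)-z_0)/\tau$ have a limit point $v$, and it satisfies $\Lambda(v,x)=0$.

Thus the graph of the norm is a linear projection of $\{\Lambda=0\}$. It is then a finite union of polyhedra, which is false for $d\ge2$.

For the upper bound, take $\cG(y,x)=[y]-\frac14\big([y]\,|[y]|-\|x\|^2\big)$. Its slopes lie in $[0,1]$, and its fixed point is $\|x\|$. The inequality $\big|y|y|-r^2\big|\ge\frac12(y-r)^2$ for $r\ge0$ shows that $\psi(r)\ge cr^2$. The last paragraph of the proof of Theorem~\ref{thm:rate} then gives $E_t=O(1/t)$.
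\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pb}]
Near $x_0$, a continuous piecewise polynomial uses only pieces that agree with it at $x_0$. It is therefore calm, and Theorem~\ref{thm:suff}(ii) applies.

The function $f$ is positively homogeneous of degree two, and no finite family of polynomials of degree at most two has signs that determine the sign of $f$ \cite[Propositions 3 and 6]{llr}. If a regular network represented $f$, Theorem~\ref{thm:nec} would give $f=\max_i\min_jg_{ij}$ near $0$, with analytic $g_{ij}$. We now repeat the argument of \cite[Lemma 4]{llr}. By homogeneity,
\[
f(x)=\max_i\min_j\ \lim_{\tau\downarrow0}\tau^{-2}g_{ij}(\tau x).
\]
Each limit exists in $[-\infty,\infty]$. Its sign is determined by the signs at $x$ of the Taylor terms of $g_{ij}$ of degrees $0$, $1$ and $2$. These finitely many signs determine the sign of $f$, a contradiction.
\end{proof}

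\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $z=(y,\lambda,s)$ and
\[
f=\|Ay-b\|^2+\|A^\top\lambda+s-c\|^2+(c^\top y-b^\top\lambda)^2+\|(-y)_+\|^2+\|(-s)_+\|^2 .
\]
This is a standard merit function; compare \cite{merit}. It vanishes exactly at the optimal triple $z_*$, which is unique for nondegenerate $x$. Put $\rho^2=R^2+2$ and $K=8\rho^2+1$, and define
\[
H=(K+\|z\|^2)f+\kappa\sum_iy_i^2s_i^2(y_i^2+s_i^2).
\]
Then $H$ is $C^1$ and $\nabla H(z_*)=0$. Its gradient is a network of size $O(mn)$. All constants below, including $\kappa$, depend only on $R,m,n$.

\textbf{Step 1: Strong convexity on $\|z\|\le\rho$.} Let $r$ be an affine function with gradient $g$. The Hessian form of $(K+\|z\|^2)r^2$ at a vector $v$ is
\[
2(K+\|z\|^2)(g^\top v)^2+8r(g^\top v)(z^\top v)+2r^2\|v\|^2\ \ge\ (g^\top v)^2+r^2\|v\|^2 .
\]
With $r_+$ in place of $r$, the lower bound $r_+^2\|v\|^2$ holds almost everywhere. The Hessian form of $y_i^2s_i^4$ is
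\[
2s_i^4v_{y_i}^2+16y_is_i^3v_{y_i}v_{s_i}+12y_i^2s_i^2v_{s_i}^2\ \ge\ s_i^4v_{y_i}^2-52y_i^2s_i^2v_{s_i}^2,
\]
and the symmetric bound holds for $y_i^4s_i^2$.

To control the negative term, use the identity
\[
y^\top s=y^\top(A^\top\lambda+s-c)-\lambda^\top(Ay-b)+(c^\top y-b^\top\lambda)
\]
and the bound $(-y_is_i)_+\le\rho\big((-y_i)_++(-s_i)_+\big)$. They give
\[
\sum_i|y_is_i|=y^\top s+2\sum_i(-y_is_i)_+\le C\sqrt f .
\]
With $\kappa=1/(104C^2)$, we obtain almost everywhere
\[
v^\top\nabla^2H\,v\ \ge\ M(v):=\tfrac12f\|v\|^2+\|Av_y\|^2+\|A^\top v_\lambda+v_s\|^2+\kappa\sum_i\big(s_i^4v_{y_i}^2+y_i^4v_{s_i}^2\big).
\]

The form $M$ is positive definite when $f>0$. If $f=0$, then $z=z_*$, and $M(v)=0$ forces $v_y$ to vanish off the optimal basis and $v_s$ to vanish on it. The basis matrix is invertible, so $Av_y=0$ and $A^\top v_\lambda+v_s=0$ give $v=0$. Since $M$ is continuous in $(v,z,x)$, its minimum $\nu(x)$ over $\|v\|=1$ and $\|z\|\le\rho$ is continuous and positive on $\X_R$.

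\textbf{Step 2: A global contraction.} Let $\chi(\tau)=\min(1,\tau_+)$, and put
\[
T(z,x)=\chi(\|z\|^2-R^2)\,z+\eta\,\chi(\rho^2-\|z\|^2)\,\nabla H(z),\qquad \cG=z-T/L .
\]
Choose $\eta>0$ so that the second term of $T$ is $\frac12$-Lipschitz in $z$ for all $\|x\|\le R$. Let $L\ge1$ be a common Lipschitz constant of the maps $T(\cdot,x)$.

For $\|z\|^2<R^2+1$, the Jacobian of $T$ is almost everywhere symmetric, with eigenvalues in $[\eta\nu(x),L]$. For $\|z\|^2>R^2+1$, it is almost everywhere within $\frac12$ of the identity. Hence $\cG(\cdot,x)$ contracts with the continuous modulus
\[
\mu(x)=1-\min\{\tfrac12,\eta\nu(x)\}/L .
\]
Since $\|z_*\|\le R$, we have $T(z_*,x)=0$. Finally, $\cG$ depends on $x$ only where $\|z\|\le\rho$, so it is Lipschitz in $x$ uniformly in $z$.
\end{proof}

\section{Broader contextual discussions}\label{app:context}

\textbf{Exact representation.} The closest earlier result is that of Mis, Lassas and de Hoop \cite{mis}. They write closed semialgebraic graphs as zero sets of networks in our sense. They point out that an equilibrium solver for such an equation has no guarantee of existence, uniqueness or convergence, and they use a homotopy differential equation with linear solves instead. Theorem~\ref{thm:suff} shows that the equation can be chosen monotone, so that plain iteration converges from every initial state. The polynomial argmin models of \cite{henrion} use objectives that need not be convex. The observation that equilibria are semialgebraic is a case of \cite[Proposition 4.13]{kratsios}.

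\textbf{Looped networks.} In \cite{zhang,liang}, repeated modules approximate continuous functions with weights chosen for the iteration budget. In \cite{abadie}, a single set of weights serves all budgets on an interval. By Theorem~\ref{thm:nec}, a network that converges to a non-semialgebraic target cannot be path independent.

\textbf{Stable architectures.} Well-posedness is commonly enforced by constraints on a fixed weight matrix \cite{elghaoui,winston}. Motivated by \cite{liu}, Gokhale et al.\ \cite{gokhale} let the weights of a contracting layer depend on the input and prove that its equilibrium is locally Lipschitz. Theorems~\ref{thm:stable}--\ref{thm:nec} add a completeness statement, for a different architecture.

\textbf{Sources of the techniques.} Slowing the iteration near singularities is the idea of \cite{liu}, and Lemma~\ref{lem:weight} is a finite-size version obtained by a standard {\L}ojasiewicz argument. Identifying a root by the signs of derivatives is Thom's lemma, used for piecewise polynomials and continuous root functions in \cite{mahe,virtual}. A clipped polynomial contraction toward a single algebraic point, with no input variable, appears in \cite{wang}. The passage from H\"older error bounds to power-law rates is standard \cite{blt}; the new content of Theorem~\ref{thm:rate} is the identification of the targets on each side.

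\end{document}
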